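# Fit First, Evaluate Later: When Marginalized Importance Sampling Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for off-policy evaluation (OPE) fit a model, or a $Q$-function for step $t$, before looking at what the target policy does at step $t$. We ask what this costs in nonstationary episodic MDPs. The value of a policy in any learned simulator is affine in each decision rule, so we study estimators of degree at most $k$ in each decision rule. For fixed $k$ and mild conditions on the parameters, their minimax mean-squared error is of order

$$H^2R_{\max}^2\,\min\Big\{1,\ \gamma+H\big(\gamma\min\{1,A\gamma\}\big)^k\Big\},\qquad \gamma=\frac{\tau}{n\,d_m}.$$

Here $H$ is the horizon, $A$ is the number of actions, $n$ is the number of episodes, $\tau$ bounds the action weights and $d_m$ is the smallest state-visitation probability. With many actions, every simulator therefore has worst-case error of order $H^3/n$, while degree two achieves $H^2/n$. For $n\ge H^2\tau/d_m$, the $H^3/n$ lower bound also holds for fitted $Q$-evaluation with arbitrary nonlinear regressors. The marginalized importance sampling (MIS) estimator of Xie, Ma and Wang attains this rate. For terminal rewards and long horizons it also attains the optimal leading constant among all simulators.

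## 1 Introduction

Off-policy evaluation estimates the value of a target policy $\pi$ from episodes logged under a behavior policy $\mu$. A common workflow turns the log into a model of the environment and then runs candidate policies in that model. Fitted $Q$-evaluation (FQE) [Le et al., 2019] follows the same order one step at a time. It regresses $\widehat Q_t$ on the log, and only afterwards averages $\widehat Q_t$ under the decision rule $\pi_t$.

The MIS estimator of Xie et al. [2019] also works in this order. It was designed for action sets too large to learn the effect of each action. Yet its transition estimates are linear in $\pi_t$, so it returns the value of $\pi$ in one fixed, unnormalized model. Its mean-squared error (MSE) is of order $H^3/n$, whereas the Cramér–Rao bound of Jiang and Li [2016] is of order $H^2/n$. Xie et al. conjectured that no estimator removes the extra factor when actions are numerous, and the survey of Yin et al. [2025] repeats the conjecture.

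The $H^2/n$ rate has been attained when the effect of actions can be learned. This covers tabular models in which every state-action pair is visited often [Yin and Wang, 2020; Ren et al., 2021], and problems with accurate nuisance estimates [Kallus and Uehara, 2020]. Guarantees under function approximation appear in Duan and Wang [2020] and Li and Jiang [2026]. The standard lower bounds [Li et al., 2015; Jiang and Li, 2016; Wang et al., 2017; Ma et al., 2022] concern all estimators, or all unbiased ones, and do not distinguish how $\pi$ is used.

We ask a different question: **how much accuracy is lost by fitting before looking at the policy?** Policy-aware model fitting has been advocated as a remedy for misspecification [Farajtabar et al., 2018; Abachi et al., 2020; Voloshin et al., 2021]. We put no restriction on the model class, so any loss we find is purely statistical. The closest ideas we know are the plug-in property of Bickel and Ritov [2003], and the failure of estimators that ignore a known propensity score [Robins and Ritov, 1997].

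We give three answers.

1. We determine the minimax risk among estimators of degree $k$ in each decision rule, for every number of actions. Degree one is exactly the class of simulators. It loses a factor of $H$ when actions are numerous.
2. We prove the same loss for FQE with arbitrary regressors and for simulators with clipped output, once $n$ is large enough. Neither class consists of polynomials.
3. For terminal rewards, we show that MIS is asymptotically minimax among simulators, including the constant, as the horizon grows.

Thus the conjectured $H^3$ barrier holds for two broad classes that contain MIS. It does not hold for all estimators, since a quadratic estimator avoids it. That estimator uses the familiar effect of normalizing importance weights. Our main contribution is to prove that no simulator or regressor can reproduce this effect.

Section 2 sets up the problem and Section 3 defines the estimators. Section 4 states the results and sketches the proofs, and Section 5 concludes. Complete proofs are in the appendix.

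## 2 Problem formulation

**Symbols and notations.** An episode of a nonstationary MDP $M$ is a sequence $(s_1,a_1,r_1,\dots,s_H,a_H,r_H,s_{H+1})$. A policy $\pi=(\pi_1,\dots,\pi_H)$ consists of decision rules $\pi_t(a|s)$. We write $d_t^\pi$ for the law of $s_t$ under $\pi$, and $v^\pi=\mathbb E_\pi\sum_t r_t$ for the value. The *row* $P_{t,s}$ is the law of $(r_t,s_{t+1})$ given $s_t=s$ under $\pi$. For a signed measure $P$ we write $Pf=\int f\,dP$. The letters $c$ and $C$ denote positive universal constants.

**Problem setup.** An estimator $\widehat v(\mathcal D,\mu,\pi)$ receives both policies and a set $\mathcal D$ of $n$ independent episodes generated by $\mu$. Its risk is the supremum of $\mathbb E(\widehat v-v^\pi)^2$ over triples $(M,\mu,\pi)$ that have at most $S$ states and $A$ actions and satisfy the assumptions below. Action sets are finite, and $A=\infty$ means that their size is unrestricted.

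**Assumptions.**

- **A1.** $0\le r_t\le R_{\max}$.
- **A2.** For all $t\le H$ and all $s$, either $d_t^\mu(s)=0$ or $d_t^\mu(s)\ge d_m$.
- **A3.** $\pi$ lies in the convex set $\Pi(\mu)=\{\pi:\pi_t(a|s)\le\tau\mu_t(a|s)\text{ for all }t,s,a\}$.

As in Xie et al. [2019], A2 constrains states only, so individual actions may be arbitrarily rare. We put

$$\gamma=\frac{\tau}{nd_m},\qquad \eta=\gamma\min\{1,A\gamma\},\qquad \ell=1+\Big\lceil\log_\tau\frac1{2d_m}\Big\rceil .$$

The lower bounds on rates use the nondegeneracy condition

$$S\ge3,\qquad A\ge3,\qquad \tau\ge3,\qquad d_m\le1/4,\qquad H\ge4\ell. \tag{N}$$

Its last part gives $\pi$ time to concentrate on a state that $\mu$ visits with probability $d_m$.

## 3 Estimators That Fit Before Seeing the Policy

### 3.1 Simulators and backup estimators

**Definition 3.1.** An estimator has *degree $k$* if, for each $(\mathcal D,\mu)$, it agrees on $\Pi(\mu)$ with a polynomial whose total degree in the entries of $\pi_t$ is at most $k$, for every $t$. The coefficients may depend on $(\mathcal D,\mu)$ in any way. We write $\mathcal R_k$ for the infimum of the risk over these estimators.

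A *simulator* is a randomized procedure built from $(\mathcal D,\mu)$ alone. At each step it emits a state and receives an action, and at the end it outputs a real, integrable score. It may have arbitrary memory, and its score may include signed or very large weights.

**Proposition 3.1.** *The following are equivalent.*

1. *The estimator has degree one.*
2. *It is the expected score of $\pi$ in a simulator.*
3. *It respects mixtures. That is, replacing $\pi_t$ by $\lambda\pi_t'+(1-\lambda)\pi_t''$, with the other rules fixed, gives the same convex combination of the two estimates.*

*Proof.* An expected score has the form

$$\sum_{s_1,a_1,\dots,s_H,a_H} w(s_1,a_1,\dots,s_H,a_H)\prod_t\pi_t(a_t|s_t),$$

so (2) implies (1). Conversely, any degree-one polynomial can be put in this form by inserting factors $\sum_a\pi_t(a|s)=1$. It is then the expected score of the simulator that emits uniform states and outputs $|\mathcal S|^Hw$, where $\mathcal S$ is the state set. Clearly (1) implies (3). To get (1) from (3), expand each $\pi_t$ in an affine basis of the admissible rules. ∎

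The true value $v^\pi$ has property (3). So do ordinary importance sampling, MIS, tabular MIS, linear or kernel ridge FQE, and posterior means under priors that do not depend on $\pi$. Doubly robust estimators have it when their $Q$-function comes from a fitted model and their weights come from importance sampling or MIS.

Nonlinear FQE need not be a polynomial, so we introduce a second class.

**Definition 3.2.** A *backup estimator* runs through $t=H,\dots,1$. It chooses a real function $\widehat Q_t(s,a)$ as an arbitrary measurable function of $(\mathcal D,\mu,\widehat V_{t+1},\dots,\widehat V_H)$. It then receives

$$\widehat V_t(s)=\sum_a\pi_t(a|s)\widehat Q_t(s,a)\qquad\text{for all }s.$$

Its output is an arbitrary measurable function of $(\mathcal D,\mu,\widehat V_1,\dots,\widehat V_H)$.

This class contains FQE with any regression method, and also the clipped MIS estimator analyzed by Xie et al. Self-normalized importance sampling belongs to neither class.

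### 3.2 Estimators that attain the bounds

Let $n_{t,s}$ count the visits to $s$ at step $t$, and fix a threshold $N$. If some $n_{t,s}$ lies strictly between $0$ and $N$, we output $0$. This event does not depend on $\pi$. Otherwise we form an estimate $\widehat P_{t,s}$ of each visited row, let $\widehat d_1$ be the empirical initial law, and compute

$$\widehat d_{t+1}(s')=\sum_s\widehat d_t(s)\,\widehat P_{t,s}\mathbf 1\{s_{t+1}=s'\},\qquad \widehat v=\sum_{t,s}\widehat d_t(s)\,\widehat P_{t,s}\,r_t. \tag{3.1}$$

Fix a state and a step, and suppose we have $m$ transitions $(a_i,r_i,s_i')$ out of it. We use three row estimates.

**The MIS row** is $\widehat Pf=\frac1m\sum_i\frac{\pi(a_i)}{\mu(a_i)}f(r_i,s'_i)$, computed from all visits. With this row, (3.1) is the estimator of Xie et al., apart from the threshold test.

**The Horvitz–Thompson row** applies the correction of Horvitz and Thompson [1952] to the tabular estimate:

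$$\widehat Pf=\sum_{a\text{ observed}}\frac{\pi(a)}{1-(1-\mu(a))^m}\,\bar f_a. \tag{3.2}$$

Here $\bar f_a$ is the average of $f$ over the transitions with action $a$.

**The degree-$k$ row** uses $k$ disjoint folds of $\lfloor N/k\rfloor$ visits each. Let $\widehat P^{(j)}$ be (3.2) on fold $j$, and let $Z_j$ be its total mass. We set

$$\widehat P=\sum_{j=1}^k\widehat P^{(j)}\prod_{i<j}(1-Z_i). \tag{3.3}$$

This replaces the division in self-normalization [Swaminathan and Joachims, 2015] by a truncated geometric series with independent factors. Such series are a standard Monte Carlo device for reciprocals [Booth, 2007; Lyne et al., 2015]. With these rows, (3.1) has degree $k$. For $k=1$ it is also a backup estimator, as one sees by evaluating (3.1) backwards.

## 4 Theoretical Analysis

**Example 1 (Noise in the total mass).** Suppose that $\pi$ follows a deterministic path of states, and that the only reward is a sign $u=\pm1$ determined by the final state. MIS returns $u\prod_tZ_t$, where $Z_t$ is the average weight at the $t$-th state of the path. Each $Z_t$ can have variance of order $\gamma$, which gives an error of order $H\gamma$. Dividing by each $Z_t$ removes this error, but division is not affine.

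One might hope that a well-chosen model, control variate or regressor could replace the division. The following results rule this out.

**Theorem 4.1 (Minimax risk at each degree).** *Let $k\ge1$.*

*(a) If $n\ge16\log S/d_m$, then*
$$\mathcal R_k\le CH^2R_{\max}^2\min\{1,\ k\gamma+H(Ck^2\eta)^k\}.$$

*(b) Under (N), for every $n$,*
$$\mathcal R_k\ge cH^2R_{\max}^2\min\{1,\ \gamma+H(c\eta)^k\}.$$

**Corollary 1.** *Assume (N), $A\ge nd_m/\tau$ and $n\ge\max\{16\log S,\,H\tau\}/d_m$. Then*

$$\mathcal R_1\asymp\frac{\tau H^3R_{\max}^2}{nd_m},\qquad \mathcal R_2\asymp\frac{\tau H^2R_{\max}^2}{nd_m}.$$

*MIS attains the first rate. The second rate is optimal among all estimators.*

**Theorem 4.2 (Nonlinear regression and clipping).** *Assume (N) and $\gamma\le1$. Every backup estimator has risk at least*

$$cH^2R_{\max}^2\big(\gamma+\min\{H\eta,\sqrt\eta\}\big).$$

*The same holds for every degree-one estimator whose output is clipped to $[0,HR_{\max}]$.*

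When $\eta\le H^{-2}$, and in particular when $n\ge H^2\tau/d_m$, this matches Theorem 4.1(a) with $k=1$.

For the last theorem, let $\mathcal R_1^{\rm term}$ be the degree-one minimax risk over instances with $r_t=0$ for all $t<H$.

**Theorem 4.3 (The leading constant).** *Let $A=\infty$, $S\ge3$, $\tau>2$, $d_m\le1/4$ and $H>\ell$. Then*

$$(\tau-1)(H-\ell)\le\liminf_{n\to\infty}\frac{4nd_m\mathcal R_1^{\rm term}}{R_{\max}^2}\le\limsup_{n\to\infty}\frac{4nd_m\mathcal R_1^{\rm term}}{R_{\max}^2}\le(\tau-1)H+1.$$

*The upper bound is attained by applying MIS to the centered reward $r_H-R_{\max}/2$ and adding back $R_{\max}/2$.*

**Dependence on $A$.** When $H\gamma\le1$, fitting first multiplies the minimax risk by a factor of order $1+H\min\{1,A\gamma\}$. This interpolates between the $H^3$ rate of Xie et al. and the $H^2$ rate of Yin and Wang. The full factor is paid for $n\lesssim A\tau/d_m$, and it disappears for $n\gtrsim HA\tau/d_m$.

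**Dependence on $H$.** Fix $k$ and $S$, and assume (N). For small $\epsilon$, the number of episodes needed for an MSE of $(\epsilon HR_{\max})^2$ is of order

$$\frac{\tau}{d_m}\left[\frac1{\epsilon^2}+\min\left\{\Big(\frac H{\epsilon^2}\Big)^{1/k},\ \sqrt A\,\Big(\frac H{\epsilon^2}\Big)^{1/(2k)}\right\}\right].$$

The gap is already large with three states and three actions. For fixed $\epsilon$, $\tau$ and $d_m$, every simulator needs $\Omega(\sqrt H)$ episodes. Theorem 4.1(a) with $k=\lceil\log H\rceil$ needs only $O(\log H)$.

**Optimality of MIS.** The instances behind Theorem 4.1(b) have $\tau_s:=\max_{t,s} d_t^\pi(s)/d_t^\mu(s)=1/d_m$. The lower bound in Corollary 1 is therefore of order $\tau\tau_sH^3R_{\max}^2/n$, which matches the upper bound in Corollary 1 of Xie et al. The two sides of Theorem 4.3 have ratio tending to one as $H\to\infty$. None of our lower bounds assumes unbiasedness.

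### 4.1 Proof Sketch

**Error propagation.** We split the variance of a row estimate into a part proportional to $\mathrm{Var}_P(f)$ and a part proportional to $P(f^2)$. The first part is absorbed by the contraction of the true transition operator. Only the second part accumulates over time, and (3.3) reduces it from order $\eta$ to order $\eta^k$.

**A product of signs.** In our hard instances, $\pi$ multiplies a binary state by a sign $\sigma_t$ at each step, so the value encodes $\prod_t\sigma_t$. The sign is easy to read from $\pi_t$, but it is independent of the data. Given the data, degree-$k$ estimators form a tensor product space. The errors of approximating each $\sigma_t$ by a polynomial therefore add up.

**Two families of policies that meet.** Each rule $\pi_t$ puts random mass on actions that are missing from the log. The rules with $\sigma_t=+1$ and those with $\sigma_t=-1$ span two affine spaces. These spaces meet at a rule that plays only missing actions. No polynomial equals both $+1$ and $-1$ there, and an extrapolation inequality turns this into a squared error of at least $(c\eta)^k$.

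**A single linear measurement.** A backup estimator takes one linear measurement of $\pi_t(\cdot|s)$, and must choose it before learning $\sigma_t$. For at least one value of $\sigma_t$, the missing actions hide a change of order $\sqrt\eta$ in the transition probability.

**The constant.** An affine estimator must respond when the transition under $\pi$ is redirected. This forces a lower bound on its coefficients, and hence on the noise that it inherits from the importance weights.

## 5 Conclusions

With many actions, fitting before looking at the target policy costs a factor of the horizon, however rich the model or regressor is. MIS pays this cost and no more. Allowing quadratic dependence on each decision rule removes it.

Two questions remain open. Our bound for backup estimators and clipped simulators is shown to be tight only when $\eta\le H^{-2}$. Also, we obtain the leading constant only for terminal rewards.

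# Appendix

## A Standard inequalities

We use the Chernoff bound $\mathbb P[\mathrm{Bin}(n,p)<(1-\delta)np]\le e^{-\delta^2np/2}$ and three further facts. The first is the classical Christoffel function bound.

**Lemma A.1.** *Let $f$ be a polynomial of total degree at most $k$ in $G'\le G$ variables. Let $z^*\in[0,Z]^{G'}$ with $Z\ge1$. Then*
$$f(z^*)^2\le(96GZ^2)^k\int_{[0,1]^{G'}}f^2 .$$

*Proof.* The Legendre polynomials satisfy $|L_d(x)|\le(2\max\{1,|x|\})^d$. Hence the orthonormal polynomials $\varphi_d(z)=\sqrt{2d+1}\,L_d(2z-1)$ satisfy $\varphi_d(z)^2\le(48Z^2)^d$ on $[0,Z]$. Expand $f$ in products of these polynomials. There are at most $\binom{G+k}k\le(2G)^k$ products, and Cauchy–Schwarz gives the claim. ∎

**Lemma A.2.** *Let $W$ be a nonconstant linear combination of independent uniform variables. Let $y$ be an independent uniform bit, and let $|h|\le\frac12\sqrt{\mathrm{Var}\,W}$. Then $\mathbb E\,\mathrm{Var}(y\mid W+hy)\ge1/8$.*

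*Proof.* The density $f_0$ of $W$ is log-concave. It is therefore unimodal and bounded by $(\mathrm{Var}\,W)^{-1/2}$ [Lovász and Vempala, 2007, Lemma 5.5]. Its shift $f_1$ by $h$ is at total variation distance at most $|h|\max f_0\le1/2$. The expected conditional variance equals
$$\int\frac{f_0f_1}{2(f_0+f_1)}\ge\frac14\int\min\{f_0,f_1\}\ge\frac18.\qquad ∎$$

**Lemma A.3.** *Let $p$ be uniform on a compact subinterval of $(0,1)$, and observe $m\to\infty$ Bernoulli$(p)$ trials. For continuous $f$, the posterior mean of $f(p)$ tends to $f(p)$ in probability. Moreover,*
$$m\,\mathrm{Var}(1/p\mid\text{trials})\ge(1-p)/p^3-o_P(1).$$

*Proof.* By the Bernstein–von Mises theorem [van der Vaart, 1998, Theorem 10.1], the posterior, centered at the sample mean and scaled by $\sqrt m$, converges in total variation to $N(0,p(1-p))$, in probability. The first claim follows. The second follows from the delta method and the lower semicontinuity of variance under weak convergence. ∎

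## B Upper bounds

The first lemma uses the fictitious estimator and the filtration of Xie et al. [2019]. The two-part variance condition is what lets it distinguish $H^2$ from $H^3$.

**Lemma B.1 (Error propagation).** *Suppose that, given $n_{t,s}\ge N$, each row estimate is supported on the observed outcomes, is unbiased, and satisfies*

$$\mathrm{Var}(\widehat P_{t,s}f)\le\alpha\,\mathrm{Var}_{P_{t,s}}(f)+\beta\,P_{t,s}(f^2)\quad\text{for all bounded }f, \tag{B.1}$$

*where $1/n\le\alpha<1$. Let $E$ be the event that the threshold test fails. If $|r_t|\le R_t$, then (3.1) satisfies*

$$\mathbb E(\widehat v-v^\pi)^2\le\Big(\sum_tR_t\Big)^2\left[\frac{(1+\beta)^H}{1-\alpha}-1+\mathbb P(E)\right].$$

*Proof.* Let $\widetilde P_{t,s}$ equal $\widehat P_{t,s}$ when $n_{t,s}\ge N$, and the true row otherwise. Define $\widetilde d_t$ and $\widetilde v$ by (3.1) with these rows. Off $E$, induction shows that $\widetilde d_t=\widehat d_t$ and that both are supported on visited states. Thus $\widetilde v=\widehat v$ off $E$. On $E$ the squared error is at most $(\sum_tR_t)^2$.

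Put $\omega_t=(1+\beta)^{t-1}/(1-\alpha)-1$. We claim that $\mathbb E\widetilde d_t=d_t^\pi$ and that

$$\mathrm{Var}(\widetilde d_tf)\le\omega_t\,d_t^\pi(f^2)\quad\text{for all }f.$$

This holds at $t=1$ because $\omega_1\ge1/n$. Suppose it holds at $t$. Taking $f$ to be an indicator gives $\mathbb E\,\widetilde d_t(s)^2\le(1+\omega_t)d_t^\pi(s)$.

Let $\widetilde\nu_t=\sum_s\widetilde d_t(s)\widetilde P_{t,s}$. Given all data up to and including the states at step $t$, the rows are independent and unbiased. So $\widetilde\nu_t$ is unbiased for the law of $(r_t,s_{t+1})$ under $\pi$. The law of total variance gives

$$\mathrm{Var}(\widetilde\nu_tf)\le\sum_sd_t^\pi(s)\Big[\omega_t(P_{t,s}f)^2+(1+\omega_t)\big(\alpha\mathrm{Var}_{P_{t,s}}(f)+\beta P_{t,s}(f^2)\big)\Big].$$

Since $\omega_t\ge\alpha/(1-\alpha)$, we have $(1+\omega_t)\alpha\le\omega_t$. The right side is therefore at most
$$\big(\omega_t+(1+\omega_t)\beta\big)\,\mathbb E_\pi f^2=\omega_{t+1}\,\mathbb E_\pi f^2 .$$
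Taking $f$ to be a function of the next state proves the claim.

Taking $f=r_t$ shows that $\widetilde\nu_tr_t$ has standard deviation at most $R_t\sqrt{\omega_{H+1}}$. Minkowski's inequality, applied to $\widetilde v=\sum_t\widetilde\nu_tr_t$, completes the proof. ∎

**Lemma B.2.** *Let $g=\tau/m$. The row (3.2) is unbiased, and*
$$\mathrm{Var}(\widehat Pf)\le8g\,\mathrm{Var}_P(f)+4g\min\{1,Ag\}(Pf)^2 .$$

*Proof.* Let $N_a$ be the count of action $a$. Put $\lambda_a=m\mu(a)$ and $p_a=\mathbb P(N_a>0)$, so that $p_a\ge1-e^{-\lambda_a}$ and $\pi(a)\le g\lambda_a$. Let $f_a$ and $v_a$ be the mean and variance of $f$ given action $a$. Given the actions, $\widehat Pf$ has mean
$$\sum_a\pi(a)f_a\mathbf 1\{N_a>0\}/p_a,$$
which proves unbiasedness.

We have $\mathbb E[\mathbf 1\{N_a>0\}/N_a]\le\min\{p_a,2/\lambda_a\}$ and $p_a\ge\min\{1,\lambda_a\}/2$. The expected conditional variance is therefore at most
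$$\sum_a8\pi(a)^2v_a/\lambda_a\le8g\sum_a\pi(a)v_a .$$

The indicators $\mathbf 1\{N_a>0\}$ have nonpositive covariances. Splitting the conditional mean according to the sign of $f_a$ shows that its variance is at most $2\sum_ah_af_a^2$, where

$$h_a=\pi(a)^2\frac{1-p_a}{p_a}\le\frac{\pi(a)^2}{e^{\lambda_a}-1}\le\min\{g\pi(a),g^2\}.$$

Now use $f_a^2\le2(f_a-Pf)^2+2(Pf)^2$ and $\mathrm{Var}_P(f)=\sum_a\pi(a)\big[v_a+(f_a-Pf)^2\big]$. ∎

**Proof of Theorem 4.1(a).** We may assume $k\gamma\le1/256$ and $H(128k^2\eta)^k\le1$, since otherwise the estimator $0$ meets the bound. Take $N=\lceil nd_m/2\rceil$. Then $N\ge k$, and each fold has $g\le4k\gamma$. By Lemma B.2, $\mathbb EZ_j=1$ and $\mathrm{Var}\,Z_j\le b:=64k^2\eta\le1/2$.

Write $\bar f=f-Pf$. Since $\sum_jZ_j\prod_{i<j}(1-Z_i)=1-\prod_{i\le k}(1-Z_i)$, the row (3.3) satisfies

$$\widehat Pf-Pf=\sum_{j=1}^k\big(\widehat P^{(j)}\bar f\big)\prod_{i<j}(1-Z_i)-(Pf)\prod_{i\le k}(1-Z_i).$$

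Every term has mean zero, and the terms of the sum are martingale differences. Hence

$$\mathrm{Var}(\widehat Pf)\le64k\gamma\,\mathrm{Var}_P(f)\sum_{j\le k}b^{j-1}+2b^k(Pf)^2.$$

So (B.1) holds with $\alpha=128k\gamma\le1/2$ and $\beta=2b^k\le1/H$. For these values,
$$\frac{(1+\beta)^H}{1-\alpha}-1\le2\alpha+4H\beta .$$

Finally, the Chernoff bound and $\eta\ge\gamma^2$ give

$$\mathbb P(E)\le HSe^{-nd_m/8}\le He^{-nd_m/16}\le H\Big(\frac{32k}{nd_m}\Big)^{2k}\le H(1024k^2\eta)^k.$$

Lemma B.1 completes the proof. ∎

**Upper bounds for MIS.** The MIS row has variance at most $\big(\tau P(f^2)-(Pf)^2\big)/N$. It therefore satisfies (B.1) with $\alpha=1/N$ and $\beta=(\tau-1)/N$.

Under the conditions of Corollary 1, Lemma B.1 with $N=\lceil nd_m/2\rceil$ gives risk $O(H^3R_{\max}^2\gamma)$.

For Theorem 4.3, take $N=\lceil(1-n^{-1/4})nd_m\rceil$. After centering, $\sum_tR_t=R_{\max}/2$. Also $\mathbb P(E)\le HSe^{-\sqrt n\,d_m/2}$. Lemma B.1 bounds the risk by
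$$(1+o(1))\,\frac{R_{\max}^2\big((\tau-1)H+1\big)}{4nd_m}.\qquad ∎$$

## C Lower bounds on the rate

### C.1 The instances

The states are two *lanes* $\pm1$ and an absorbing state $o$ with no reward. Episodes start in lane $+1$. Wherever we do not specify $\pi$, it equals $\mu$.

**The gate** occupies steps $1,\dots,\ell$ and has a parameter $q\in[2d_m,2/3]$. Put $q_t=\max\{q,\tau^{1-t}\}$, so that $q_\ell=q$.

- At a step $t<\ell$, with probability $q_{t+1}/q_t\ge1/\tau$, the policy $\mu$ plays an action that stays in lane $+1$. Otherwise it plays an action leading to $o$.
- At step $\ell$, it chooses uniformly between an action leading to $+1$ and an action leading to $-1$.
- In $o$ it plays one fixed action.

The target policy always plays the action leading to $+1$. After the gate, each lane has $\mu$-probability $q/2$, and $\pi$ is in lane $+1$. From step 2 on, $o$ has $\mu$-probability at least $1/3$. In this appendix $q=2d_m$.

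**The core** occupies the next $L\le\lceil H/4\rceil$ steps. Each action multiplies the lane by a sign. The policy $\mu$ is the same in both lanes, so each lane keeps $\mu$-probability $d_m$.

**The payout** occupies the remaining $H'\ge H/4$ steps. The state is frozen, and lane $x$ pays $R_{\max}(2+x)/4$ per step. Thus
$$v^\pi=H'R_{\max}(2+u)/4,$$
where $u$ is the expected final lane under $\pi$. We rescale $\widehat v$ to $\widehat u$ in the same way. It suffices to bound $\mathbb E(\widehat u-u)^2$ from below.

**Lemma C.1.** *Under (N), every estimator has risk at least $cH^2R_{\max}^2\min\{1,\gamma\}$.*

*Proof.* This is the usual two-point argument. Take $L=1$. Let $\pi$ play an action that has $\mu$-probability $1/\tau$ and whose sign is random with mean $\theta$. Then $u=\theta$. Compare $\theta=0$ with $\theta=\frac12\min\{1,\sqrt\gamma\}$. The Kullback–Leibler divergence between the two data laws is at most $n(2d_m/\tau)\theta^2\le1/2$. Pinsker's inequality and Le Cam's bound give a squared error of at least $\theta^2/8$. ∎

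From now on assume $\gamma\le1$, so that $n\ge12$. Put $G=\min\{A-2,\lfloor1/\gamma\rfloor\}$. Then
$$G\ge1,\qquad G\gamma\le1,\qquad \gamma^2G\ge\eta/3 .$$

At each core step there are two *main* actions $\pm1$, with signs $\pm1$. There are also $G$ *rare* actions, with signs $\xi_{t,j}$. The behavior policy gives probability $\gamma/\tau$ to each rare action and splits the rest equally. Since $\tau\ge3$, each main action has probability at least $1/\tau$.

We draw the instance from a prior. The $\xi_{t,j}$, which determine $M$, are independent uniform signs. Independently of them and of each other, we draw uniform signs $\sigma_t$, uniform vectors $z_{t,x}\in[0,1]^G$ and uniform bits $y_{t,x}$. In lane $x$ the target policy plays

- rare action $j$ with probability $\frac\gamma2z_{t,x,j}\mathbf 1\{\xi_{t,j}=\sigma_t\}$;
- main action $-\sigma_t$ with probability $\kappa y_{t,x}$;
- main action $\sigma_t$ with the remaining probability.

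Here $\kappa\in[0,1/2]$ is a parameter. Assumptions A1–A3 hold for every draw. In C.2 and C.3 we set $\kappa=0$ and use one common vector $z_t$ in both lanes.

Call a rare action *missing* at step $t$ if no episode plays it in a lane at that step. Let $U_t$ be the set of missing $j$ with $\xi_{t,j}=\sigma_t$. Call $t$ *good* if $|U_t|\ge G/40$, and let $K$ be the number of good steps. Let $\mathcal F$ be the $\sigma$-field generated by $\mathcal D$ and all the sets $U_t$.

**Lemma C.2.** *Given $\mathcal F$, the variables $(\sigma,z,y)$ keep their prior law, and $\pi_t$ is a function of the step-$t$ variables alone. Each core step is good with probability at least $1/40$, and $\mathbb P(K\ge L/80)\ge1/80$.*

*Proof.* The variables $(\sigma,z,y)$ are independent of $(\xi,\mathcal D)$. Given $\mathcal D$, the signs of the missing actions are still independent and uniform. So, given $(\mathcal D,\sigma,z,y)$, the sets $U_t$ are independent uniform subsets of the missing actions. This law does not involve $(\sigma,z,y)$, which proves the first claim.

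The set $\{j:\xi_{t,j}=\sigma_t\}$ is the union of $U_t$ and the observed rare actions with sign $\sigma_t$. It is thus determined by $\mathcal F$ and $\sigma_t$, which proves the second claim.

A rare action is missing with probability $(1-2/n)^n\ge1/10$. Hence $\mathbb E|U_t|/G\ge1/20$. A variable in $[0,1]$ with mean at least $\theta$ is at least $\theta/2$ with probability at least $\theta/2$. Apply this to $|U_t|/G$, and then to $K/L$. ∎

### C.2 Proof of Theorem 4.1(b)

Take $L=\lceil H/4\rceil$ and condition on $\mathcal F$. Here $u=\prod_t\sigma_t$. Let $\mathcal W_t$ be the subspace of $L^2(\sigma_t,z_t)$ formed by the polynomials of degree at most $k$ in $\pi_t$. Let $e_t$ be the squared distance from $\sigma_t$ to $\mathcal W_t$.

**Lemma C.3.** *At a good step, $e_t\ge(c_0\eta)^k$, where $c_0=5\cdot10^{-7}$.*

*Proof.* Fix a polynomial $f$ of degree at most $k$ in $\pi_t$. On $\{\sigma_t=\pm1\}$, the rule $\pi_t$ is an affine function of the coordinates $z_j$ with $\xi_{t,j}=\sigma_t$. These include all $j\in U_t$. Extend both affine functions to all real $z$, and let $f_\pm$ be their compositions with $f$.

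Let $z^*_j=2/(\gamma|U_t|)$ for $j\in U_t$, and $z^*_j=0$ otherwise. Both affine functions send $z^*$ to the rule that is uniform on $U_t$ in each lane. This rule need not satisfy A3, but $f$ is defined there. Hence $f_+(z^*)=f_-(z^*)$, and so

$$(f_+(z^*)-1)^2+(f_-(z^*)+1)^2\ge2.$$

Apply Lemma A.1 to $f_+-1$ and $f_-+1$ with $Z=80/(\gamma G)$. This gives

$$\mathbb E(f-\sigma_t)^2=\frac12\int(f_+-1)^2+\frac12\int(f_-+1)^2\ge\Big(\frac{\gamma^2G}{614400}\Big)^k\ge(c_0\eta)^k.\qquad ∎$$

The blocks $(\sigma_t,z_t)$ are independent, and a degree-$k$ estimator lies in $\bigotimes_t\mathcal W_t$. The projection of $\prod_t\sigma_t$ on this space is the product of the individual projections. Its squared norm is $\prod_t(1-e_t)$. Therefore

$$\mathbb E[(\widehat u-u)^2\mid\mathcal F]\ge1-\prod_t(1-e_t)\ge\tfrac12\min\{1,K(c_0\eta)^k\}.$$

By Lemma C.2, the Bayes risk for $u$ is at least $c\min\{1,H(c_0\eta)^k\}$. Lemma C.1 supplies the term $\gamma$ and covers the case $\gamma>1$. ∎

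Corollary 1 follows from Theorem 4.1, Lemma C.1 and the bound for MIS in Appendix B, because its conditions give $\eta=\gamma\le1/H$.

### C.3 Proof of Theorem 4.2 for clipped estimators

Keep the setting of C.2 with $k=1$, and condition on $\mathcal F$. Let $Y=\widehat u-u$ be the error before clipping and $\bar Y$ the error after clipping. On the scale of $u$, the clipping interval contains $[-2,2]$. Hence
$$\bar Y^2\ge\min\{Y^2,1\},\qquad |\bar Y-Y|\le Y^2 .$$

For a good step $t$, let $\psi_t$ be $\sigma_t$ minus its projection on $\mathcal W_t$. Put
$$\Phi_t=e_t^{-1/2}\psi_t\prod_{t'\ne t}\sigma_{t'} .$$
Let $\mathbb E_t$ average over block $t$ only. Then $\mathbb E_t\Phi_t^2=1$. With the other blocks fixed we have $\widehat u\in\mathcal W_t$, so $\mathbb E_t[Y\Phi_t]=-\sqrt{e_t}$. We claim that

$$-\mathbb E_t[\bar Y\Phi_t]\ge\sqrt{e_t}-120\,\mathbb E_t\bar Y^2. \tag{C.1}$$

If $\mathbb E_t\bar Y^2\ge1/24$, this follows from Cauchy–Schwarz and $e_t\le1$.

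Suppose instead that $\mathbb E_t\bar Y^2<1/24$. Given $\sigma_t$, the variable $Y$ is an affine function of independent uniform variables. Its fourth moment is therefore at most three times the square of its second moment. Averaging over $\sigma_t$ gives $\mathbb E_tY^4\le6(\mathbb E_tY^2)^2$. The Paley–Zygmund inequality now gives
$$\mathbb E_t\bar Y^2\ge\tfrac1{24}\min\{1,\tfrac12\mathbb E_tY^2\},$$
so $\mathbb E_tY^2\le48\,\mathbb E_t\bar Y^2$. It follows that
$$\big(\mathbb E_t(\bar Y-Y)^2\big)^{1/2}\le(\mathbb E_tY^4)^{1/2}\le120\,\mathbb E_t\bar Y^2,$$
which proves (C.1).

Let $r=\mathbb E[\bar Y^2\mid\mathcal F]$ and $B=\sum_{t\text{ good}}\sqrt{e_t}$. By Lemma C.3, $B\ge K\sqrt{c_0\eta}$. For distinct good steps, $\mathbb E[\Phi_t\Phi_{t'}]=\sqrt{e_te_{t'}}$. Summing (C.1) over good steps and applying Cauchy–Schwarz gives

$$B-120Kr\le\sqrt r\,(\sqrt K+B).$$

Let $K\ge1$. Either $r>1/4$, or $B/2\le120Kr+\sqrt{Kr}$. In the second case, $r\ge\min\{B/(480K),\,B^2/(16K)\}$. In both cases $r\ge c\min\{\sqrt\eta,K\eta\}$. Lemmas C.1 and C.2 complete the proof. ∎

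### C.4 Proof of Theorem 4.2 for backup estimators

Now let the two lanes have independent variables $(z_{t,x},y_{t,x})$. Take
$$\kappa=\sqrt\eta/400,\qquad L=\min\{\lceil H/4\rceil,\lfloor1/(4\kappa)\rfloor\}.$$
Under $\pi$, lane $x$ moves to $x\sigma_t$ with probability $1-\kappa y_{t,x}$. With products taken over core steps, put
$$x_t=\prod_{t'<t}\sigma_{t'},\qquad \bar\sigma=\prod_t\sigma_t,\qquad y_t=y_{t,x_t}.$$

**Step 1: the estimator cannot recover $y_t$.** Let $\mathcal G_t$ be generated by $\mathcal F$, by all the signs $\sigma$, by all pairs $(z_{t',x},y_{t',x})$ with $(t',x)\ne(t,x_t)$, and by the number $\widehat V_t(x_t)$. By backward induction, every $\widehat Q_{t'}$, every $\widehat V_{t'}$ and the output $\widehat u$ are $\mathcal G_t$-measurable. Put $\psi_t=y_t-\mathbb E[y_t\mid\mathcal G_t]$.

Write $Q=\widehat Q_t(x_t,\cdot)$. Then

$$\widehat V_t(x_t)=Q(\sigma_t)+\kappa y_t\big(Q(-\sigma_t)-Q(\sigma_t)\big)+W,$$

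where

$$W=\frac\gamma2\sum_{j:\,\xi_{t,j}=\sigma_t}z_{t,x_t,j}\big(Q(j)-Q(\sigma_t)\big).$$

Given $\mathcal F$, the function $Q$ depends only on variables from steps other than $t$. It is therefore independent of $(\sigma_t,z_{t,x_t},y_t)$.

Let $\Delta$ be the difference between the values of $Q$ at the two main actions. For each $j$,
$$\sum_{\sigma=\pm1}\big(Q(j)-Q(\sigma)\big)^2\ge\Delta^2/2 .$$
Sum this over $j\in U_t$. At a good step, for at least one of the two values of $\sigma_t$, we obtain

$$\mathrm{Var}\,W\ge\frac{\gamma^2}{48}\cdot\frac{|U_t|\Delta^2}{4}\ge\frac{\eta\Delta^2}{23040}\ge4\kappa^2\Delta^2.$$

If $\Delta\ne0$, Lemma A.2 applies. If $\Delta=0$, then $\widehat V_t(x_t)$ carries no information about $y_t$. Hence
$$\mathbb E\psi_t^2\ge\frac1{40}\cdot\frac12\cdot\frac18=\frac1{640}.$$

**Step 2: the residuals are orthogonal.** By independence, $\mathbb E[y_t\mid\mathcal G_t]$ is a function of $\mathcal F$, $\sigma$, $\widehat Q_t$ and $\widehat V_t(x_t)$. So $\psi_t$ is $\mathcal G_{t'}$-measurable for every $t'\neq t$. It follows that $\mathbb E[\psi_t\psi_{t'}]=0$.

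**Step 3: the value depends on every $y_t$.** The value $u$ is affine in $y_t$, with $\mathcal G_t$-measurable coefficients. Let $u_{t+1}(x)$ be the expected final lane starting from $x$ at step $t+1$. The slope of $-\bar\sigma u$ in $y_t$ is

$$\kappa\,d_t^\pi(x_t)\,\bar\sigma\big(u_{t+1}(x_{t+1})-u_{t+1}(-x_{t+1})\big).$$

Since $L\kappa\le1/4$, we have $d_t^\pi(x_t)\ge3/4$ and $\pm\bar\sigma\,u_{t+1}(\pm x_{t+1})\ge1/2$. The slope is thus at least $3\kappa/4$, and

$$\mathbb E\big[\bar\sigma(\widehat u-u)\psi_t\big]\ge\tfrac34\kappa\,\mathbb E\psi_t^2.$$

Sum over $t$, and apply Cauchy–Schwarz together with Step 2:

$$\mathbb E(\widehat u-u)^2\ge\frac9{16}\kappa^2\sum_t\mathbb E\psi_t^2\ge c\kappa^2L\ge c\min\{H\eta,\sqrt\eta\}.$$

Lemma C.1 supplies the term $\gamma$. ∎

## D The lower bound in Theorem 4.3

**The instances.** Fix a rational number $\bar\tau=b/b'\in(2,\tau]$. Choose $\delta>0$ so small that $\frac12-\delta>1/\bar\tau$ and $q:=d_m/(\frac12-\delta)\le2/3$. Use the gate of C.1 with this $q$. All of the remaining $H-\ell$ steps form a new core, and the only reward is $r_H=R_{\max}\mathbf 1\{s_{H+1}=+1\}$.

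In the core, the actions are the pairs $(j,l)\in\{1,\dots,G\}\times\mathbb Z_b$, and $\mu$ is uniform in every state. Each pair $(t,x)$ of a core step and a lane has three parameters:

- a destination $\sigma_{t,x}\in\{\pm1\}$;
- a number $p_{t,x}\in[\frac12-\delta,\frac12+\delta]$, for which we write $p^+=p$ and $p^-=1-p$;
- shifts $\phi_{t,x,j}\in\mathbb Z_b$, which we draw independently and uniformly.

The target policy is uniform on
$$B_{t,x}=\{(j,l):\ l-\phi_{t,x,j}\in\{1,\dots,b'\}\}.$$
The importance weight is thus $\bar\tau$ on $B_{t,x}$ and $0$ elsewhere.

Let $y=\sigma_{t,x}$. Actions in $B_{t,x}$ lead to lane $y$. Other actions lead to $y$ with probability $(p^y_{t,x}-1/\bar\tau)/(1-1/\bar\tau)$, and to $-y$ otherwise.

Under $\mu$, lane $x$ then moves to $+1$ with probability $p_{t,x}$, whatever $\sigma$ is. Each lane has $\mu$-probability in $[d_m,d']$, where $d'=q(\frac12+\delta)$. So A1–A3 hold. Under $\pi$ the path is deterministic. Writing $u(\sigma)$ for its final lane, we have $v^\pi=R_{\max}(1+u(\sigma))/2$.

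Take degree-one estimators with risk at most $\mathcal R_1^{\rm term}+n^{-2}$, and rescale them to estimate $u$.

**Step 1: reduction to the observed weights.** Let $X$ denote all the logged states. Let $\rho_t^i$ be the weight of episode $i$ at core step $t$, defined when that episode is in a lane. The data are a function of $X$ and the array $\mathbf a$ of core actions. The array is uniform and independent of $\phi$.

Choose $G$ so large that, with probability at least $1-1/n$, the $n$ episodes use distinct indices $j$ at every core step. Fix such an array $\mathbf a$. Each episode in a lane then receives a fresh weight, equal to $\bar\tau$ with probability $1/\bar\tau$. So the law of $(X,\rho)$ does not depend on $\mathbf a$.

Given $(\mathbf a,X,\rho)$, the shifts are independent. Each shift is either uniform, or uniform on a set determined by $\mathbf a$ and a single weight $\rho_t^i$. This conditional law does not involve $(\sigma,p)$.

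Each monomial of $\widehat u$ involves at most one shift per step, and every function of a two-valued variable is affine. Hence $\mathbb E[\widehat u\mid\mathbf a,X,\rho]$ is affine in each vector $\rho_t$. Average it over the arrays $\mathbf a$ with distinct indices, and call the result $F(X,\rho)$. By Jensen's inequality, for every $(\sigma,p)$,

$$\mathbb E_{\sigma,p}\big(F-u(\sigma)\big)^2\le r_n:=\frac{4(\mathcal R_1^{\rm term}+n^{-2})}{(1-1/n)R_{\max}^2}. \tag{D.1}$$

The upper bound in Appendix B shows that $r_n\to0$.

**Step 2: the noise in one block.** Draw the $p_{t,x}$ independently and uniformly from their interval. Given $X$ they remain independent, and their posteriors do not depend on $\sigma$. For fixed $\sigma$, the weights belonging to different pairs $(t,x)$ are therefore independent given $X$. The law of each such block depends on $\sigma$ only through $\sigma_{t,x}$.

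Fix $(t,x)$. Let $n_x$ count the episodes in lane $x$ at step $t$, and let $n_{xy}$ count those that move to $y$. Suppose $\sigma_{t,x}=y$. Episodes moving to $-y$ have weight $0$. Given $p$, those moving to $y$ have i.i.d. weights, with mean $1/p^y$ and variance $\bar\tau/p^y-1/(p^y)^2$. Define

$$m_y=\mathbb E\Big[\frac1{p^y}\,\Big|\,X\Big],\qquad w_y=\frac1{n_{xy}}\mathbb E\Big[\frac{\bar\tau}{p^y}-\frac1{(p^y)^2}\,\Big|\,X\Big]+\mathrm{Var}\Big(\frac1{p^y}\,\Big|\,X\Big).$$

We work on the event that both counts $n_{xy}$ are positive, whose probability tends to one. Off this event we bound variances below by zero.

Averaging $F$ over all other blocks leaves a constant plus $\sum_ih_i\rho_t^i$, summed over the episodes in lane $x$. Because $F$ is affine in $\rho_t$, the coefficients $h_i$ depend only on $X$ and on the destinations at steps other than $t$. Let $h^y$ be the sum of the $h_i$ over episodes moving from $x$ to $y$. The law of total variance and Cauchy–Schwarz give

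$$\mathrm{Var}\Big(\sum_ih_i\rho^i_t\,\Big|\,X\Big)\ge(h^y)^2w_y\qquad\text{when }\sigma_{t,x}=y. \tag{D.2}$$

Moreover, changing $\sigma_{t,x}$ alone from $-1$ to $+1$ changes $\mathbb E_\sigma[F\mid X]$ by
$$D=h^+m_+-h^-m_- .$$

**Step 3: summing over steps.** Let $\sigma_{t,x}=x\varepsilon_t$, with independent uniform signs $\varepsilon_t$. Let $x_t$ be the lane of $\pi$ at step $t$, and apply Step 2 with $x=x_t$. Neither $x_t$ nor $h^\pm$ depends on $\varepsilon_t$. By Cauchy–Schwarz, the average of the right side of (D.2) over $\varepsilon_t$ satisfies

$$\tfrac12\big[(h^+)^2w_++(h^-)^2w_-\big]\ge\frac{D_t^2}{2\Lambda_t},\qquad \Lambda_t=\frac{m_+^2}{w_+}+\frac{m_-^2}{w_-}.$$

The variance of a function of independent blocks is at least the sum of the variances of its one-block conditional expectations. Together with (D.1), this gives

$$r_n\ge\sum_{t=\ell+1}^H\mathbb E\,\frac{D_t^2}{2\Lambda_t}. \tag{D.3}$$

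**Step 4: the limit.** Every step after $t$ permutes the lanes. So changing $\sigma_{t,x_t}$ alone changes $u$ by $\pm2$. Inequality (D.1) holds for every $\sigma$, including the changed one, and it implies $\mathbb E(\mathbb E_\sigma[F\mid X]-u(\sigma))^2\le r_n$. Hence $D_t^2\to4$ in probability.

By Lemma A.3, $m_y\to1/p^y$ in probability, and

$$n_xw_y\ge\frac1{p^y}\Big(\frac{\bar\tau}{p^y}-\frac1{(p^y)^2}\Big)+\frac{1-p^y}{(p^y)^3}-o_P(1)=\frac{\bar\tau-1}{(p^y)^2}-o_P(1).$$

Since $n_x/n\le d'+o_P(1)$, we get $\Lambda_t/n\le2d'/(\bar\tau-1)+o_P(1)$. Fatou's lemma, applied to (D.3), gives

$$\liminf_{n\to\infty}nr_n\ge\frac{(\bar\tau-1)(H-\ell)}{d'}.$$

Finally let $\delta\to0$, so that $d'\to d_m$, and then let $\bar\tau\to\tau$. ∎
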